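# On network reconstruction by minimal realisation: when one experiment is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer function does not determine the network behind it, and the usual remedy is one experiment for each measured state. We ask whether the network can instead be recovered as the realisation with the fewest hidden states. We consider linear networks in which no hidden state is shared between links. The true network has generic coefficients, and each of its measured states is reachable from an input. Its transfer function is known exactly; its graph, its link orders and the targets of its inputs are unknown. We show that a) the true network has the fewest hidden states in this class, and only finitely many networks with its transfer function attain that number; b) these all have the true dynamical structure function, for almost all coefficients, if and only if the graph has no *blind set*, an obstruction that can be tested in polynomial time. In particular, if a hidden state acts on every measured state, one input is enough, whatever the graph. We also give a finite reconstruction algorithm.

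## 1 INTRODUCTION

In a biochemical network one can usually measure some of the species and perturb very few. The purpose of such experiments is to learn which measured species act on which, and how many unmeasured ones lie between them.

Dynamical structure functions (DSFs) describe the causal links between measured states. Gonçalves and Warnick [2] proved that a transfer function determines the DSF only when supplemented by prior information. Without knowledge of the graph, the standard protocol uses $p$ targeted experiments for $p$ measured states. Even with a known graph, the rank and path conditions of [3] and, in dual form, [4] require as many independent excitations as a node has unknown incoming links. Sparsity assumptions can reduce the number of experiments [5]. These results allow the competing networks to have links of any order. Recovery from one experiment has been characterised for models that are linear in a known dictionary [6], but here the hidden poles and their positions are unknown.

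Yuan, Glover and Gonçalves [1] studied the step after reconstruction: given a DSF, find a realisation with the fewest hidden states (see also [7]). Their count of hidden states suggests reversing the order of the two steps. Can minimal realisation itself select the true DSF? For unrestricted realisations it cannot, and Howes et al. [8] showed that combining minimality with sparsity is unreliable too.

This paper answers the question for networks in which each hidden state belongs to one link. A link may be direct, pass through hidden states, or do both, and any pattern of feedback is allowed. Example 1 of [1] is such a network. For generic networks of this kind, with every measured state reachable from an input, the contributions are:

a) a proof that the true network is minimal, with a description of the finite ambiguity that remains;

b) a necessary and sufficient graph condition for the minimal networks to have the true DSF for almost all coefficients;

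c) an algorithm that recovers the DSF under this condition, without knowing the graph or the link orders.

Hidden states are usually regarded as the obstacle to reconstruction. In this class, all the ambiguity in the DSF comes from measured states on which *no* hidden state acts.

The proofs use Forney's minimal bases [9], the algebraic independence method for structured systems [10, 11], and the uniform position theorem [12].

We write $e_j$ for the $j$th unit row vector. For a matrix $M$, $M_i$ is row $i$, $M_R$ consists of the rows in $R$, and $M_{-i}$ of all rows except $i$. A second subscript selects columns. "Almost all" refers to Lebesgue measure.

## 2 NETWORKS WITHOUT SHARED HIDDEN STATES AND THEIR PROPERTIES

### 2.1 Definitions

Consider
$$\dot y=A_{11}y+A_{12}z+B_1u,\qquad \dot z=A_{21}y+A_{22}z+B_2u,$$
with measured states $y\in\mathbb R^p$, hidden states $z$ and inputs $u\in\mathbb R^m$. Eliminating $z$ gives $sY=WY+VU$, where
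$$[W,V]=[A_{11},B_1]+A_{12}(sI-A_{22})^{-1}[A_{21},B_2].$$
The transfer function is $G=(sI-W)^{-1}V$. Put $L=[sI-W,\,-V]$. The DSF $[Q,P]$ is defined by taking $L_i/L_{ii}$ as row $i$ of $[I-Q,\,-P]$. Thus two systems have the same DSF exactly when corresponding rows of $L$ are proportional. The DSF determines $B_1$ and the off-diagonal part of $A_{11}$ [1, Proposition 1].

We call the measured states *nodes*. Nodes and inputs are *vertices*, and they index the columns of $L$.

**Definition 1.** A *network* is a proper rational matrix $[W,V]$ whose entries are realised separately. If $d_{ij}$ is the monic denominator of entry $(i,j)$, then $h_i=\sum_j\deg d_{ij}$ hidden states act on node $i$. A network is *minimal* if no network with the same transfer function has smaller $\sum_i h_i$.

In state-space terms, the hidden states fall into uncoupled groups, each driven by one vertex and acting on one node. Put
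$$d_i=\prod_jd_{ij},\qquad M_i=d_iL_i .$$
The polynomial row $M_i$ has degree $h_i+1$ and leading coefficient $e_i$, and $M\begin{bmatrix}G\\ I\end{bmatrix}=0$.

### 2.2 Generic networks

A *pattern* consists of a set of *direct links* $j\to i$, with $j\neq i$, and of orders $n_{ij}\ge0$. If $n_{ij}>0$, there is a *hidden link* $j\to i$; here $j=i$ is allowed. The networks with this pattern have rows
$$L_i=(s-a_i)e_i-\sum_{j\to i\text{ direct}}\gamma_{ij}e_j-\sum_{j}\frac{b_{ij}(s)}{d_{ij}(s)}e_j ,$$
with $d_{ij}$ monic and $\deg b_{ij}<\deg d_{ij}=n_{ij}$.

A network is *generic* if the $a_i$, the $\gamma_{ij}$ and the free coefficients of the $b_{ij}$ and $d_{ij}$ are algebraically independent over $\mathbb Q$. Almost all networks with a given pattern are generic. For these, partial fractions give
$$L_i=(s-a_i)e_i-\sum_j\gamma_{ij}e_j-\sum_{d_i(\lambda)=0}\frac{c_\lambda}{s-\lambda}\,e_{l(\lambda)},\tag{1}$$
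where $l(\lambda)$ is the vertex driving the hidden pole $\lambda$. We call $a_i,\gamma_{ij},c_\lambda$ *weights*. The weights and poles are the *parameters*. They are algebraically independent complex numbers, and $K$ denotes the field they generate.

**Remark 1.** Each hidden link is a general transfer function of its order. A link constrained to be a pure chain of two or more hidden states is not generic, and is not covered as a true network. It is allowed in competing networks.

**Assumption 1.** Every node can be reached from an input along links.

For a set $R$ of nodes, let $\partial R$ be the set of vertices outside $R$ that have a link into $R$. Assumption 1 says that $\partial R\ne\emptyset$ whenever $R\neq\emptyset$.

### 2.3 Rank and root properties

The next two lemmas concern generic networks satisfying Assumption 1. They are proved in Appendix A.

**Lemma 1.** a) Let $\omega\in\mathbb C^{1\times p}$ have support $R\neq\emptyset$, and let $\mu\in\mathbb C$ not be a pole of $L_R$. Let $J$ be the support of $\sum_{k\in R}\omega_kL_k(\mu)$. Then $J\subseteq R\cup\partial R$ and $|\partial R|\le|J|$. The inequality is strict if $\mu$ is a hidden pole of another row.

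b) $M(\mu)$ has full row rank for every $\mu\in\mathbb C$.

Part b) is a form of structural controllability [10].

When $m=1$, let $N_j$ be the signed maximal minor of $M$ that omits column $j$. Then $MN=0$. By Lemma 1b), $N$ is, up to sign, $\begin{bmatrix}G\\1\end{bmatrix}$ multiplied by its least common denominator.

**Lemma 2.** Let $m=1$. Each $N_j$ is nonzero and has simple roots. Every permutation of the distinct roots of $\prod_jN_j$ that preserves each irreducible factor over $K$ is induced by an automorphism of $\overline K$ over $K$.

**Remark 2 (merging inputs).** Several inputs can be replaced by one. Add an input $u_0$ and equations $\dot u_q=\alpha_qu_q+\beta_qu_0$ with new independent coefficients, and regard the $u_q$ as nodes. The result is generic and satisfies Assumption 1. The old rows of $M$ only gain a zero entry, so identities between them persist.

## 3 PROBLEM FORMULATION

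From now on, the true network is generic and satisfies Assumption 1. Primes denote a competing network with the same transfer function. It may have any pattern and any coefficients, even complex ones.

**Problem 1 [Reconstruction by minimal realisation].** Determine the patterns for which every minimal network with transfer function $G$ has the true DSF, and compute that DSF from $G$.

**Remark 3.** Some restriction on sharing is needed. The substitution $z\mapsto z+Ty$ preserves $G$ and the order. It replaces $L$ by $(I-A_{12}(sI-A_{22})^{-1}T)^{-1}L$, which in general changes the DSF.

The problem separates into one problem for each row.

**Definition 2.** A pair $(\mu,j)$ is a *candidate* for node $i$, with *label* $j$, if there are numbers $\tau_k$ such that
$$M_i(\mu)+\sum_{k\ne i}\tau_kM_k(\mu)\in\mathbb Ce_j.\tag{2}$$

By Lemma 1b), the left side is nonzero and $e_j$ is not in the row space of $M_{-i}(\mu)$. The numbers $\tau_k=\tau_k(\mu,j)$ are therefore unique. After merging inputs, (2) implies $N_j(\mu)=0$, so there are finitely many candidates.

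**Proposition 1.** Every competing row has $h_i'\ge h_i$. If $h_i'=h_i$, then
$$M_i'=M_i+\sum_{k\neq i}t_kM_k,\qquad \deg t_k<h_i-h_k,\tag{3}$$
with polynomials $t_k$. In this case $d_i'$ has $h_i$ distinct roots. Each root $\mu$ of $d'_{ij}$ gives a candidate $(\mu,j)$ with $\tau_k=t_k(\mu)$.

**Proof.** See Appendix A. □

If $h_k\geq1$, then (3) requires a polynomial of degree at most $h_i-2$ to take $h_i$ prescribed values. The main technical result is that this happens only trivially, however the candidates are chosen.

**Proposition 2.** Let $k\neq i$ be nodes and $h=h_i\geq1$. Let $(\mu_r,j_r)$, $r=1,\dots,h$, be candidates for node $i$ with distinct $\mu_r$. If a polynomial $t$ of degree at most $h-2$ satisfies $t(\mu_r)=\tau_k(\mu_r,j_r)$ for all $r$, then $t=0$.

**Proof.** See Appendix B. □

## 4 MAIN RESULT AND RECONSTRUCTION ALGORITHM

### 4.1 Analysis

Call node $k$ *plain* if $h_k=0$, so that no hidden state acts on it.

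**Definition 3.** A nonempty set $S$ of plain nodes is *blind* if one of the following holds:

- **(B1)** $|\partial S|=1$, and some hidden link starts in $S\cup\partial S$;
- **(B2)** $|\partial(S\cup\{i\})|=1$ for some node $i$ that is not plain.

**Theorem 1.** Consider a pattern satisfying Assumption 1, and networks in the sense of Definition 1.

a) Every generic network with this pattern is minimal. Only finitely many minimal networks have its transfer function. Their rows have the form (3), with $t_k=0$ unless $k$ is plain.

b) If there is no blind set, all these minimal networks have the true DSF. They also have the true row of $[W,V]$ at every node $i$ with $|\partial\{i\}|\ge2$.

c) If there is a blind set, there is a nonempty open set of real coefficients in which every generic network has a real minimal competitor with a different DSF.

Hence minimal realisation reconstructs the DSF for almost all coefficients if and only if there is no blind set.

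**Proof.** a) By Proposition 1, the true network is minimal and every minimal competitor satisfies (3). If $h_i=0$, then $M'_i=M_i$. Otherwise its $h_i$ candidates determine $d_i'$ and, by interpolation, every $t_k$. This leaves finitely many possibilities. If $k$ is not plain, then $\deg t_k\le h_i-2$, and Proposition 2 gives $t_k=0$.

b) Suppose some $t_k\ne0$. Since $\deg t_k<h_i$, one of the competitor's candidates $(\mu,j)$ has $\tau\neq0$. By a), the support $S$ of $\tau$ consists of plain nodes.

If $d_i(\mu)\ne0$, apply Lemma 1a) to (2) with $R=S\cup\{i\}$. This gives $|\partial R|=1$, which is (B2).

If $d_i(\mu)=0$, then $M_i(\mu)$ is a multiple of $e_{l(\mu)}$. So $\sum_{k\in S}\tau_kM_k(\mu)$ has support $J\subseteq\{j,l(\mu)\}$. Lemma 1a) gives $1\le|\partial S|<|J|\le2$. Thus $|\partial S|=1$ and $l(\mu)\in J\subseteq S\cup\partial S$, which is (B1).

Without a blind set, therefore, $M_i'=M_i$ for all $i$, and the DSFs agree. If $d_i'$ has a root that is not a root of $d_i$, Lemma 1a) with $R=\{i\}$ gives $|\partial\{i\}|=1$. Otherwise $d_i'=d_i$ and $L_i'=L_i$.

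c) Take all $a_i$ and hidden poles real and distinct, and take the other weights small. On this open set every $\det M_{R,R}$ has real simple roots. Let $S$ be blind. We first find a node $i$ that is not plain and a real candidate for it whose $\tau$ is nonzero and supported in $S$.

Under (B1), let $\mu$ be a pole of a hidden link $l\to i$ with $l\in S\cup\partial S$. Then $M_i(\mu)$ is a nonzero multiple of $e_l$. Choose another vertex $j\in S\cup\partial S$. The rows in $S$ form a generic network with one input, and $\mu$ is transcendental over their parameters. By Lemma 2, $M_S(\mu)$ is invertible on the columns $(S\cup\partial S)\setminus\{j\}$. So $(\mu,j)$ is the required candidate.

Under (B2), put $R=S\cup\{i\}$ and $\partial R=\{l\}$. Consider the left null vector of $M_{R,R}$ at each of the $h_i+1+|S|$ roots of its determinant. If one of them is nonzero both at $i$ and on $S$, it gives the required candidate with label $l$.

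Otherwise each null vector is supported on $\{i\}$ or on $S$. There are at most $h_i+1$ roots of the first kind and at most $|S|$ of the second, so both bounds are attained. Then $M_{i,S}$, of degree at most $h_i$, vanishes at $h_i+1$ points and is zero. The constant column $M_{S,i}$ is annihilated by $|S|$ independent eigenvectors and is also zero. Hence $\partial S=\{l\}$. Take a root $\mu$ of $M_{ii}$ that is not a pole. It determines $a_i$ from the other parameters of row $i$, so it is transcendental over the parameters of $S$. Also $M_i(\mu)$ is a nonzero multiple of $e_l$. The construction for (B1) now applies.

Given the candidate, choose a root $\lambda$ of $d_i$, taking $\lambda=\mu$ if $d_i(\mu)=0$. Put $\bar d=d_i/(s-\lambda)$ and
$$L_i'=\frac{1}{(s-\mu)\bar d(s)}\Big(M_i+\frac{\bar d(s)}{\bar d(\mu)}\sum_{k\in S}\tau_kM_k\Big).$$
The row $L_i'-se_i$ is real and proper. At each of the $h_i$ simple roots of its denominator, only one entry has a pole. Replacing $L_i$ by $L_i'$ therefore gives a minimal network with the same $G$. Since $\tau\neq0$, the two rows are not proportional. □

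**Remark 4.** Blind sets can be detected in polynomial time. Fix a vertex $l$. Every plain set with $\partial S=\{l\}$ lies in the set of nodes other than $l$ that cannot be reached, avoiding $l$, from an input or a non-plain node. If nonempty, that set is itself plain with boundary $\{l\}$. So (B1) takes one graph search for each $l$. For (B2), repeat the search with $i$ removed from the starting vertices.

### 4.2 Algorithm to find $[Q,P]$

Write $G_j$ for row $j$ of $\begin{bmatrix}G\\I\end{bmatrix}$.

**Algorithm 1.**

*Step 1.* Merge the inputs if $m>1$, and compute $N$ by clearing denominators. List the pairs $(\mu,j)$ with $N_j(\mu)=0$, for all original vertices $j$.

*Step 2.* For each node $i$, and for $h=0,1,\dots$, try every set of $h$ listed pairs in the linear equation
$$sG_i=\sum_j\gamma'_jG_j+\sum_{r=1}^h\frac{c'_r}{s-\mu_r}G_{j_r}.$$
Stop at the first solution $(\gamma',c')$.

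*Step 3.* Put $L_i'=se_i-\sum_j\gamma_j'e_j-\sum_rc_r'e_{j_r}/(s-\mu_r)$. Return $L_i'/L_{ii}'$ as row $i$ of $[I-Q,-P]$.

By Proposition 1, there is no solution for $h<h_i$, and the true row is a solution for $h=h_i$. If there is no blind set, Theorem 1b) shows that the output is the true DSF. For one input and $n$ states in total, node $i$ requires $O\big(((p+1)n)^{h_i}\big)$ linear systems. This count is polynomial when the $h_i$ are bounded. The algorithm assumes exact arithmetic and exact roots.

### 4.3 Special cases: one or two inputs

**Corollary 1.** Let a generic network satisfy Assumption 1. Every minimal network with its transfer function has the true DSF in either of the following cases:

a) at least one hidden state acts on every node;

b) every plain node is reached from two different inputs by paths that meet only at that node.

**Proof.** In a) there are no plain nodes. In b), every set $R$ of nodes that contains a plain node has $|\partial R|\geq2$. □

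In case a), a single input at any node of a strongly connected network is enough, even if the graph is complete.

## 5 EXAMPLES

**Example 1.** The network in Example 1 of [1] has three nodes and two inputs. Its direct links are $u_1\to1$, $u_2\to2$, $3\to1$ and $2\to3$. Its hidden links are $1\to2$ and $2\to3$, both of order one. Only node 1 is plain.

Suppose only $u_1$ is applied. Then $\partial\{1\}=\partial\{1,2\}=\{u_1,3\}$ and $\partial\{1,3\}=\{u_1,2\}$. There is no blind set, so this one experiment generically determines $Q$.

Suppose only $u_2$ is applied. Then $\partial\{1\}=\{3\}$, and a hidden link starts at node 1. The set $\{1\}$ is blind. The criterion thus tells us which experiment to perform.

**Example 2.** The cascade
$$\dot z=-z+u,\qquad\dot y_1=-2y_1+z,\qquad\dot y_2=y_1-3y_2$$
has the blind set $\{2\}$, of type (B2). The construction in Theorem 1c), with $\mu=-3$ and $\tau_2=2$, gives the feedback loop
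$$\dot z=-3z+u,\qquad\dot y_1=-2y_2+z,\qquad\dot y_2=y_1-3y_2 .$$
Both have $G_1=1/((s+1)(s+2))$ and $G_2=G_1/(s+3)$. If the link $1\to2$ of the cascade passes through a hidden state, Corollary 1a) applies and the ambiguity generically disappears.

## 6 CONCLUSION

For generic, input-reachable networks without shared hidden states, minimal realisation is a method of reconstruction. It recovers the DSF for almost all coefficients exactly when the pattern has no blind set, and it needs only one input when a hidden state acts on every node. The result concerns exact transfer functions. Sensitivity to noise, and true networks whose hidden links have constrained relative degree, remain to be studied.

## Appendix A: proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** a) The inclusion is clear. Scale one entry of $\omega$ to $1$. Each column in $(R\cup\partial R)\setminus J$ contains a weight of a row in $R$, and that weight occurs in no other column. The vanishing of the column can be solved for this weight.

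Thus $|R|+|\partial R|-|J|$ parameters are rational functions of $\mu$, $\omega$ and the remaining parameters. Over the remaining parameters, $(\mu,\omega)$ has transcendence degree at most $|R|$, and at most $|R|-1$ if $\mu$ is a pole. Both inequalities follow.

b) Suppose $\tau M(\mu)=0$ with $\tau\ne0$. If $\mu$ is not a pole of any row in the support of $\tau$, part a) gives a set with empty boundary. Otherwise $\mu$ is a pole of exactly one such row $k$, and $M_k(\mu)$ is a nonzero multiple of a unit vector. Apply a) to the other rows in the support: then $|\partial R|<|J|=1$. Both cases contradict Assumption 1. □

**Proof of Lemma 2.** Setting to zero the link weights off one path from the input to $j$ shows that $N_j\neq0$.

Realise each pole by one state, so that $N_j$ is a maximal minor of $[sI-A,-B]$, up to sign. For every state $x$, measured or hidden, let $\alpha_x$ be its diagonal entry in $A$ and let $\kappa_x$ be a new indeterminate. Write $\gamma_{ij}=\kappa_i\tilde\gamma_{ij}$, and write $c_\lambda=\kappa_i\kappa_x\tilde c_\lambda$ when the state $x$ of $\lambda$ acts on node $i$. Then
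$$N_j(s)=\Phi_j(X(s))\prod_x\kappa_x,\qquad X_x(s)=\frac{s-\alpha_x}{\kappa_x}.$$
Here $\Phi_j$ has coefficients in $F=\mathbb Q(\tilde\gamma,\tilde c)$ and degree at most one in each $X_x$. The map $s\mapsto X(s)$ is a generic line over $F$.

The absolutely irreducible factors of $\Phi_j$ involve disjoint sets of variables. They are therefore distinct and, up to scalars, defined over $F$. A generic line meets their union transversally, so $N_j$ has simple roots. The monic restriction of each factor has coefficients in $K(\kappa)$ that are algebraic over $K$, and hence in $K$.

The uniform position theorem says that, in characteristic zero, the Galois group of a generic line section of an irreducible plane curve is the full symmetric group [12, Chapter III, §1]. Through a generic plane section, it applies to each component of $\prod_j\Phi_j=0$. In particular, the restrictions above are the irreducible factors over $K$.

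Distinct nonlinear plane curves have distinct duals. So a general tangent to one nonlinear component has one simple tangency and is transversal everywhere else. Its monodromy is a transposition that fixes the points of all other components. Conjugating it gives every transposition within that component. The group is therefore the product of the symmetric groups, and its elements fix $K$. □

**Proof of Proposition 1.** The first part is the predictable degree argument of [9]. The rows of $M$ span the left kernel of $\begin{bmatrix}G\\I\end{bmatrix}$, so $M_i'=\sum_kt_kM_k$ with rational $t_k$. A pole of $t$ would contradict Lemma 1b), so the $t_k$ are polynomials.

Let $\delta=\max_k(\deg t_k+h_k+1)$. The coefficient of $s^\delta$ in $M'_i$ is supported exactly on the indices attaining this maximum. It must equal $e_i$. Hence $t_i$ is monic, $h_i'=h_i+\deg t_i$, and no other index attains the maximum. This gives $h_i'\geq h_i$, and gives (3) when equality holds.

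In that case $M_i'$ never vanishes, by Lemma 1b). The polynomial $d_{ij}'$ divides every entry of $M_i'$ except entry $j$, so it is coprime to that entry. Thus the $d'_{ij}$ are pairwise coprime, and their roots satisfy (2). After merging inputs, $M_i'N=0$ gives $d_{ij}'\mid N_j$. Lemma 2 shows that the roots are simple. □

## Appendix B: proof of Proposition 2

By Remark 2 we may assume $m=1$. We use induction on $h$, allowing complex parameters. The case $h=1$ is trivial, so let $h\ge2$. The plan is to remove one pole of row $i$ together with one candidate. Two configurations resist this and are treated directly.

Write $v=L_i$, $d=d_i$ and $\tau_r=\tau_k(\mu_r,j_r)$. Unless stated otherwise, poles and weights are those of row $i$. The hypothesis on $t$ is equivalent to
$$\sum_{r=1}^h\frac{\tau_r}{\prod_{r'\neq r}(\mu_r-\mu_{r'})}=0.\tag{4}$$
It suffices to show that $h-1$ of the $\tau_r$ vanish.

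### B.1 Classes and responses

Let $K_0$ be the field generated by the parameters of the other rows. Let $\Pi=\{i\}\cup\partial\{i\}$, the set of columns of $v$ that contain a weight.

Let $\xi^j$ be the column of signed maximal minors of $M_{-i}$ without column $j$, completed by $\xi^j_j=0$. Then
$$M_{-i}\xi^j=0,\qquad N_j=\pm d\,v\xi^j.$$
A pair $(\mu,j)$ is a candidate exactly when $N_j(\mu)=0$ and $\xi^j(\mu)\ne0$.

The kernel of $M_{-i}$ has dimension two, and $\xi^j$ spans the part with zero $j$th entry. So $\xi^j_l=0$ defines an equivalence relation between vertices $j$ and $l$, and equivalent vertices have proportional $\xi$. A pole $\lambda$ lies in the *class* of $l(\lambda)$, and a candidate lies in the class of its label.

The vector $\xi^i$ is proportional to the transfer vector with $y_i$ held at zero. Hence the class $D$ of $i$ consists of $i$ and the nodes that the input reaches only through $i$. Deleting terms of $v$ preserves Assumption 1 as long as a link from outside $D$ remains.

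A *response* for a candidate $(\mu,j)$ is a column $\eta$ with
$$\eta_j=0,\qquad M_k(\mu)\eta=-1,\qquad M_{k'}(\mu)\eta=0\quad(k'\neq i,k).$$
Responses exist and differ by multiples of $\xi^j(\mu)$. By (2),
$$\tau_k(\mu,j)=M_i(\mu)\eta.\tag{5}$$
We take responses over $K_0(\mu)$. When $\mu$ is transcendental over $K_0$, we identify them with vectors over $K_0(s)$. We write $\eta^r$ for a response of candidate $r$.

There are three kinds of candidate:

- A *pole candidate* has $\mu=\lambda$ for some pole $\lambda$. It lies in the class of $\lambda$.
- A *fixed candidate* has $\mu$ algebraic over $K_0$. Independence of the weights gives $\xi_l^j(\mu)=0$ for all $l\in\Pi$.
- Every other candidate is *moving*.

A pole is *used* if it is one of the $\mu_r$.

For a class $C\ni j$, let $\hat\xi$ be $(\xi^j_l)_{l\in\Pi}$ divided by the greatest common divisor of its entries. Let $n_C$ be the number of poles outside $C$. The moving candidates of class $C$ are located at the roots of
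$$f_C=v\hat\xi\prod_{\lambda\notin C}(s-\lambda),$$
since this polynomial has no root that is a pole or is algebraic over $K_0$.

If nonconstant, $f_C$ is irreducible over $K$. Indeed, it has degree one in a weight whose column lies outside $C$. A factor free of that weight divides its coefficient, whose roots are poles or are algebraic over $K_0$.

Different classes have coprime $f_C$. At a common root, $v$ would annihilate the whole kernel of $M_{-i}$, contrary to Lemma 1b).

Automorphisms over $K$ preserve both the hypothesis and the conclusion of the proposition. Lemma 2 therefore gives:

**(R)** *The moving candidates of each class $C$ may be relocated, keeping their labels, to any distinct roots of $f_C$.*

Independence of the weights prevents cancellation of leading terms. With $\deg0=-\infty$,
$$\deg f_C=n_C+\max\Big\{\deg\hat\xi_i+1,\ \max_{l\to i\text{ direct}}\deg\hat\xi_l,\ \max_\lambda\deg\hat\xi_{l(\lambda)}-1\Big\}.\tag{6}$$
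Thus $\deg f_C\geq n_C+1$ for $C\neq D$, and $\deg f_D\ge n_D-1$. Moreover, $\deg f_D\geq n_D$ exactly when there is a direct link to $i$ from outside $D$, or when two poles outside $D$ have a nonconstant ratio $\hat\xi_{l(\lambda)}/\hat\xi_{l(\lambda')}$.

We need two further observations.

**(V)** *If $\tau_k=0$ at a fixed or moving candidate, then some response vanishes on $\Pi$.*

For a fixed candidate, compare coefficients of the weights in (5). For a moving one, choose a weight $\theta$ in a column $l$ outside its class, and choose the response with $\eta_l=0$. The equation $(v\xi^j)(\mu)=0$ can be solved for $\theta$, so $\mu$ is transcendental over all the other parameters. The function $v\eta$ does not involve $\theta$ and vanishes at $\mu$, so it vanishes identically. Now compare coefficients.

**(S)** *Suppose $\sum_r\rho_r\prod_{n=1}^g(x_r-\beta_n)=0$, with at most $g+1$ distinct points $x_r$. If the $\beta_n$ are algebraically independent over the $x_r$ and $\rho_r$, then every $\rho_r=0$.*

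To see this, substitute all but one of the points for the $\beta_n$.

### B.2 No moving candidates

Suppose no candidate is moving. Then the $\mu_r$ and $\eta^r$ are algebraic over $K_0$ and the used poles. The coefficient in $\tau_r$ of a weight in column $l$ is $-d^*(\mu_r)\eta^r_l$, where $d^*$ is $d$ or $d/(s-\lambda)$.

The number of $\mu_r$ with $d^*(\mu_r)\neq0$ exceeds the number of unused roots of $d^*$ by at most one. Apply (S) to the coefficient of this weight in (4). It gives $d^*(\mu_r)\eta_l^r=0$ for every $r$. This holds for every weight, including $a_i$, so all $\tau_r$ vanish.

From now on, some candidate is moving. Let $q_C$ be the number of moving candidates in class $C$. At least $\sum_Cq_C\geq1$ poles are unused.

### B.3 Two reductions

Fix a pole $\lambda$, with residue $c$ and column $l$. A bar denotes the *reduced network* obtained by deleting its term from (1). Then
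$$M_i=(s-\lambda)\bar M_i-c\,\bar d\,e_l.\tag{7}$$

**Idle poles.** Call $\lambda$ *idle* if it is unused and all moving candidates lie in its class. Suppose $\lambda$ is idle and the reduced network satisfies Assumption 1.

All $h$ candidates are then candidates of the reduced network, and none depends on $c$ or $\lambda$. In (4), put $c=0$ and put $\lambda$ equal to any one $\mu_r$. This gives the hypothesis of the proposition for the other $h-1$ candidates. By induction all $\bar\tau_r$ vanish, so
$$\tau_r=-c\,\bar d(\mu_r)\,\eta^r_l\qquad(r=1,\dots,h).\tag{8}$$

*If there are two idle poles, then $t=0$.* They lie in the same class, so either can be deleted without violating Assumption 1. Each $\tau_r$ is affine in their two residues and vanishes when either residue is zero. Hence $\tau_r=0$.

**Removable poles.** Call $\lambda$ *removable* if the reduced network satisfies Assumption 1 and one of the following holds:

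- $\lambda$ is used, and $q_C\le\deg\bar f_C$ for every class $C$ not containing $\lambda$;
- $\lambda$ is unused, and these inequalities hold after setting aside one moving candidate from a class not containing $\lambda$.

*If there is a removable pole, then $t=0$.* To prove this, regard algebraic quantities as Puiseux series in $c$. At $c=0$, the polynomial $N_j$ becomes $(s-\lambda)\bar N_j$, which has simple roots. By Hensel's lemma, each of them lifts to a power series root of $N_j$. If the class $C$ of $j$ does not contain $\lambda$, the lifts of $\lambda$ and of the roots of $\bar f_C$ are roots of $f_C$.

By (R), we may therefore arrange that $\mu_1\to\lambda$ as $c\to0$, while $\mu_2,\dots,\mu_h$ tend to distinct candidates $\bar\mu_r$ of the reduced network, each of the same kind as before.

The limit of $t$ vanishes at $\lambda$ and takes the values $(\bar\mu_r-\lambda)\bar\tau_r$. Dividing by $s-\lambda$ and using induction gives $\bar\tau_r=0$ for $r\geq2$. At pole candidates with $r\geq 2$, it follows that $\tau_r=0$. At the others, (V) supplies responses vanishing on $\bar\Pi$. With these responses, (8) holds for $r\ge2$.

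By interpolation at those $h-1$ points, $t/c$ has a limit $\tilde t$, of degree at most $h-2$, that does not depend on $\lambda$. It is enough to prove $\tilde t=0$. For then $\eta^r_l$ vanishes at $\bar\mu_r$ for every fixed or moving candidate with $r\geq2$, and identically in the moving case. Equation (8) then gives $\tau_2=\dots=\tau_h=0$.

Write $\xi=\xi^{j_1}$ and $\eta=\eta^1$. Equations (5) and (7), with $M_i(\mu_1)\xi(\mu_1)=0$, give
$$\tau_1=c\,\bar d(\mu_1)\psi(\mu_1),\qquad \psi=\xi_l\frac{\bar v\eta}{\bar v\xi}-\eta_l .$$
The function $\psi$ does not depend on the choice of response. Letting $c\to0$ and using the transcendence of $\lambda$, we obtain
$$\psi=\tilde t/\bar d.\tag{9}$$
There are three possibilities for candidate 1.

*It is a pole candidate.* Then $\psi=-\eta_l\in K_0(s)$. By (9), $\psi$ is strictly proper and any pole it has is transcendental over $K_0$. So $\psi=0$.

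*It is moving, in a class $C\neq D$.* By (6), $\bar f_C$ has a root. By (9), $\psi$ is finite there, so $\bar v\eta$ vanishes there. Apply (V) in the reduced network to choose $\eta$ vanishing on $\bar\Pi$. Again $\psi=-\eta_l\in K_0(s)$, so $\psi=0$.

*It is moving, in class $D$.* Choose $\eta_l=0$. The residues of poles in $D$ do not occur in $\bar v\xi$, so $\psi$ is affine in them. Let $\psi_0$ be its value when they are zero. By (9), $\bar d\psi_0$ is a polynomial of degree less than $\deg\bar d$. But $\psi_0$ is finite at every root of $\bar d$: it does not involve the poles in $D$, and $\bar v\xi$ has a simple pole at each of the others. Hence $\psi_0=0$.

It follows that $\eta$ vanishes at $i$ and on the nonempty set $\bar\Pi\setminus D$. Two responses over $K_0(s)$ that agree at two inequivalent vertices are equal. So $\eta^r=\eta$ for every moving candidate with $r\geq2$, and $\tilde t(\bar\mu_r)=0$ there. At a fixed candidate, $\psi(\mu_r)=-\eta_l^r$ is algebraic over $K_0$ and is also homogeneous linear in the residues of poles in $D$. It is therefore zero. Finally, $\tilde t$ vanishes at the pole candidates. It has $h-1$ zeros, so $\tilde t=0$.

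### B.4 Choice of the pole

For a class not containing the deleted pole, (6) gives $\deg\bar f_C\geq n_C$ if $C\neq D$, and $\deg\bar f_D\geq n_D-2$.

**Case 1: $q_C>n_C$ for some $C\neq D$.** Then $C$ contains at least $1+\sum_{C'\neq C}q_{C'}$ unused poles.

If the sum is positive, then $q_{C'}\le n_{C'}-1$ for all $C'\neq C$. Any of these unused poles is removable; we set aside a candidate of class $D$ if $q_D>0$.

If the sum is zero, these poles are idle, so we may assume there is exactly one. Then $q_C=n_C+1$, and all poles outside $C$ are unused. Any pole other than the idle one is removable.

**Case 2: $q_C\le n_C$ for all $C\neq D$.** Every pole in $D$ is now removable or idle. We may therefore assume that $D$ contains at most one pole, and that this pole is idle.

If $q_D=0$, then $D$ contains no pole. Each of the $h\geq2$ poles is then removable or idle, and we are done. So let $q_D\geq1$.

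If all poles outside $D$ are used, then $D$ contains an idle pole, and (8) vanishes at the $h-1$ pole candidates. Otherwise take an unused pole outside $D$. It is removable if $q_D<n_D$, or if $q_D=n_D$ and there is a direct link to $i$ from outside $D$.

Since $q_D\le h\le n_D+1$, only the following two configurations remain.

### B.5 The remaining configurations

**(a) $D$ contains no pole, $q_D=n_D=h$, and there is no direct link to $i$ from outside $D$.**

Since $\deg f_D\geq n_D$, two poles $\lambda_1,\lambda_2$, in columns $l_1,l_2$, have a nonconstant ratio $\hat\xi_{l_1}/\hat\xi_{l_2}$. If $h\geq3$, any third pole is removable by (6).

Let $h=2$, and call the residues $c_1,c_2$. Both candidates satisfy
$$\frac{\mu-\lambda_1}{\mu-\lambda_2}=-\frac{c_1\hat\xi_{l_1}(\mu)}{c_2\hat\xi_{l_2}(\mu)}.\tag{10}$$
Put $x_n=(\mu_1-\lambda_n)/(\mu_2-\lambda_n)$ and $E=K_0(\mu_1,\mu_2)$. By (10), $x_1/x_2\in E$. With responses satisfying $\eta^r_{l_2}=0$,
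$$\tau_r=d(\mu_r)\Big((\mu_r-a_i)\eta_i^r-\sum_l\gamma_{il}\eta_l^r\Big)-c_1(\mu_r-\lambda_2)\eta^r_{l_1}.$$
The weights $a_i,\gamma_{il},c_1$ are algebraically independent over $E(\lambda_1,\lambda_2)$, so we may compare their coefficients in $\tau_1=\tau_2$.

If any displayed response entry is nonzero, this puts $x_1x_2$ or $x_2$ in $E$. Then $x_1$ and $x_2$ are algebraic over $E$, and so are $\lambda_1$, $\lambda_2$ and $c_1/c_2$. These three quantities are independent over $K_0$, while $E$ has transcendence degree at most two. Hence $\tau_1=\tau_2=0$.

**(b) $D$ contains one pole, which is idle. Either $q_D=n_D+1$, or $q_D=n_D$ and there is no direct link to $i$ from outside $D$.**

Let $l\in D$ be the column of the idle pole. Since $q_D\geq h-1$, equation (8) reduces the claim to showing that $\eta_l=0$ for each moving candidate.

The rows in $D\setminus\{i\}$ involve only columns in $D$. Their kernel on these columns is spanned by the transfer vector from $y_i$, which has no zero entry. So these rows and the condition $\eta_j=0$ determine $\eta$ on $D$. Consequently $\eta_l\in K_D(s)$, where $K_D$ is generated by the parameters of those rows.

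Choose a weight attaining the maximum in (6) for $f_D$, and let $l_0$ be its column. Let all other weights in columns outside $D$ tend to zero. Then $f_D$ keeps its degree and tends to a multiple of
$$\hat\xi_{l_0}\prod(s-\lambda'),$$
where the product is over the poles whose residues tend to zero. There are fewer than $q_D$ such poles, so $\hat\xi_{l_0}$ has a root $\zeta$.

The limit of $N_i$ has simple roots, by Lemma 2 for the smaller network. Hence the roots of $f_D$ are power series with distinct limits. These limits also differ from any fixed candidate $\mu$. Indeed, $\xi^j(\mu)$ is then a nonzero kernel vector vanishing on $\Pi$. This forces $\xi^i(\mu)$ to vanish on $\Pi$, so $\mu$ is a root of $N_i/f_D$.

All the limits are transcendental over $K_D$. This is clear for the poles. The roots of $\hat\xi_{l_0}$ are algebraic over the parameters of the rows outside $D$. They are not algebraic numbers, because adding a constant to all the poles and diagonal weights of those rows translates these roots by that constant. In particular, the functions $\eta_l^r\in K_D(s)$ are finite at the limits.

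By (R), any chosen moving candidate can be made to tend to $\zeta$. Insert (8) in (4) and cancel the factors of used poles. Pass to the limit, and cancel the factors of those unused poles that occur as limits. What remains has the form in (S), with the other unused poles outside $D$ as the $\beta_n$ and with one more point than there are $\beta_n$.

Therefore $\eta_l(\zeta)=0$. Since $\zeta$ is transcendental over $K_D$, it follows that $\eta_l=0$. This completes the induction. □
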